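# Optimality of Time Division Is Undecidable for Secure Communication with Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lederman and Pereg derived an achievable region of guaranteed and excess secrecy rates for a wiretap channel whose eavesdropper may intercept the receiver's entanglement. They left open a bound on the dimension of its reference system. We show that for general, non-degraded channels their result cannot be improved to a computable characterization. From a Turing machine and a small $\epsilon>0$, we construct a finite-dimensional channel whose unassisted and assisted secrecy capacities are exactly 1 and 2. If the machine runs forever, time division is exactly optimal. If it halts, the rate pair $(1-\epsilon,1-\epsilon)$ is achievable, so unreliability costs almost nothing. The main step shows that no algorithm approximates the assisted secrecy capacity of classical wiretap channels within any constant factor. We also determine the capacity region of an explicit channel with a six-dimensional input. For this channel, the single-letter formula with a $d$-dimensional reference misses the largest excess rate by $\Theta(1/\log^2 d)$.

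## I. Introduction

Wiretap coding uses the noise of a channel to hide a message from an eavesdropper [1], [2]. Shared entanglement can raise the rate, but its distribution may fail without the sender's knowledge. Pereg, Deppe and Boche [3] addressed such failures by sending two messages: a guaranteed message that is always decoded, and an excess message that is decoded when the entanglement has arrived. The benchmark in this setting is time division between an unassisted code and an assisted code. Without secrecy, time division is optimal for the noiseless qubit channel and suboptimal for some noisy channels [3], [4].

Lederman and Pereg [5] added a secrecy requirement and let the eavesdropper intercept the entanglement. They obtained a single-letter inner bound for all channels, and showed that its regularization is the capacity region of degraded channels. Their sequel [6] treats semantic security and compares achievable regions with time division. The inner bound involves a quantum reference system of unrestricted dimension. As noted in [5], bounding this dimension is open even for the one-message formula of Qi, Sharma and Wilde [7].

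Beigi and Gohari [8, Problem 3] raised the same question for classical channels, and proved that a quantum reference can outperform a classical one. For the related, conditional formula of the symmetric-side-channel capacity [9], Iyer et al. [10] recently proved that the optimum need not be attained in finite dimension. Uncomputability results are available for a restricted zero-error capacity [11] and for the unassisted quantum capacity [12]. These works do not address the trade-off between guaranteed and excess information.

Here we show that this trade-off is uncomputable even when both of its endpoints are known exactly. The channels we construct have unassisted secrecy capacity 1 and assisted secrecy capacity 2. Their capacity region is either the smallest one consistent with these values or nearly the largest one, and no algorithm can tell which. The construction rests on classical wiretap channels whose assisted secrecy capacity is either at most $\epsilon$ or at least $1-\epsilon$. Consequently, no computable bound on the reference dimension preserves a constant fraction of the rate in [5], [7]. A separate, elementary example shows that the single-letter formula admits no exact dimension bound at all, and gives its order of convergence. All our channels are non-degraded.

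The source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [13]. The difficulty is that a channel has no referee. Alice chooses her own question, and she may signal through her answer. We handle this by showing Eve the input hidden in a list of random decoys. A perfect strategy for the underlying game makes the true input look like a decoy. If the game has a small value, Eve can use the list to imitate any test of Bob's, even one involving a quantum reference.

Section II defines the model, and Section III reviews known bounds. Section IV states the results, which are proved in Sections V–VII and discussed in Section VIII. Two lemmas are proved in the appendices.

## II. Definitions

### A. Basic Definitions

All systems are finite-dimensional, and logarithms are to base 2. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy, and $h_2$ for the binary entropy. The trace norm is $\|\cdot\|_1$ and the operator norm is $\|\cdot\|$. Rates are nonnegative. Turing machines run on the empty input.

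### B. Wiretap Channel

A wiretap channel $\mathcal N_{A\to BE}$ takes Alice's input $A$ to Bob's output $B$ and Eve's output $E$. It is *degraded* if Eve's marginal channel is a post-processing of Bob's. It is *classical* if it measures the input in a fixed basis and then applies a stochastic matrix.

### C. Coding with Unreliable Assistance

We use the model of [5]. A code of length $n$ has an entangled state on $G_AG_B$ and independent uniform messages $M,M'$ of rates $R,R'$. Alice encodes $G_A$ into $A^n$ according to the messages. Bob must decode $M$ from $B^n$, and $(M,M')$ from $B^nG_B$. Since Eve may hold $G_B$ instead of Bob, the leakage is $I(MM';E^nG_B)$.

The capacity region $\mathcal C(\mathcal N)$ is the closure of the set of pairs $(R,R')$ achievable with vanishing error probabilities and vanishing leakage. Its largest $R$ is the unassisted secrecy capacity $C_{\rm S}$. Its largest $R'$ is the assisted secrecy capacity $C_{\text{S-EA}}$, for which Eve still has access to $G_B$.

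Two codes with independent messages and resources can be run on disjoint blocks, and their leakages add. Also, a guaranteed message can be relabeled as an excess message. Hence

$$
\operatorname{conv}\{(0,0),(C_{\rm S},0),(0,C_{\text{S-EA}})\}\subseteq\mathcal C(\mathcal N)\subseteq\{R\le C_{\rm S},\ R+R'\le C_{\text{S-EA}}\}. \tag{1}
$$

We say that *time division is optimal* if the first inclusion is an equality.

## III. Previous Work

### A. Inner Bound

Take a distribution $p_X$, a state $\varphi_{G_1G_2}$, and channels $\mathcal F^{(x)}_{G_1\to A}$. Apply $\mathcal F^{(X)}$ and then $\mathcal N$. Let $\mathcal R(\mathcal N)$ be the union, over all such choices, of the pairs satisfying

$$
R\le[I(X;B)-I(X;EG_2)]_+,\qquad R'\le[I(G_2;B|X)-I(G_2;E|X)]_+ . \tag{2}
$$

**Theorem 1** (see [5]). Every wiretap channel satisfies $\mathcal R(\mathcal N)\subseteq\mathcal C(\mathcal N)$. For degraded channels, $\mathcal C(\mathcal N)$ is the closure of $\bigcup_n\frac1n\mathcal R(\mathcal N^{\otimes n})$.

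Define

$$
I_d(\mathcal N)=\max_{\varphi_{GA}:\ \dim G\le d}\,[I(G;B)-I(G;E)] .
$$

Conditioning on $X$ is an average, so $I_d$ is the largest excess rate in (2) under the restriction $\dim G_2\le d$. The rate of [7] is $\sup_d I_d$.

For a classical channel with input $V$, the capacity $C_{\rm S}$ is the maximum of $I(X;B)-I(X;E)$ over classical Markov chains $X\to V\to BE$ [2]. This maximum is additive over channel uses. It is also computable, because the alphabet of $X$ can be bounded.

### B. Outer Bound

Write $G=G_B$, which is independent of the messages. Fano's inequality and the leakage constraint give

$$
nR\le I(M;B^n)-I(M;E^n)+o(n), \tag{3}
$$

$$
nR'\le I(M';B^n|GM)-I(M';E^n|GM)+o(n), \tag{4}
$$

$$
n(R+R')\le I(MM';B^n|G)-I(MM';E^n|G)+o(n). \tag{5}
$$

Define, with $U$ and $G$ arbitrary quantum systems,

$$
\Gamma(\mathcal N)=\sup_{\rho_{UGA}}\,[I(U;B|G)-I(U;E|G)] .
$$

Clearly $I_d\le\Gamma$. The next lemma is the standard telescoping argument (cf. [2], [9]).

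**Lemma 2.** We have $\Gamma(\mathcal N_1\otimes\mathcal N_2)\le\Gamma(\mathcal N_1)+\Gamma(\mathcal N_2)$. Every pair in $\mathcal C(\mathcal N)$ satisfies $R+R'\le\Gamma(\mathcal N)$.

*Proof.* Add and subtract $I(U;E_1B_2|G)$. Then $I(U;B_1B_2|G)-I(U;E_1E_2|G)$ equals

$$
[I(U;B_1|GB_2)-I(U;E_1|GB_2)]+[I(U;B_2|GE_1)-I(U;E_2|GE_1)] .
$$

This proves the first claim, and the second follows from (5). ∎

## IV. Results

Throughout, $\epsilon\in(0,1/4)$ is rational.

### A. Classical Channels

**Theorem 3.** There is an algorithm that, given a Turing machine $\mathsf T$ and $\epsilon$, outputs a classical wiretap channel $\mathcal W$ with finite alphabets and rational transition probabilities. The channel satisfies $C_{\rm S}(\mathcal W)\le\epsilon$ and $\Gamma(\mathcal W)\le1$. Furthermore:

1. If $\mathsf T$ halts, then $I_d(\mathcal W)\ge1-\epsilon$ for some $d$. Thus $(0,1-\epsilon)\in\mathcal R(\mathcal W)$.
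2. If $\mathsf T$ does not halt, then $\Gamma(\mathcal W)\le\epsilon$. Thus $R+R'\le\epsilon$ throughout $\mathcal C(\mathcal W)$.

The proof is given in Section V. In particular, no algorithm approximates $C_{\text{S-EA}}$ within a constant factor on all classical channels. The theorem also rules out computable bounds on the reference dimension, even if a computable number of channel uses may be combined.

**Corollary 4.** Let $d(\cdot)$ be any computable function from classical wiretap channels with rational entries to the positive integers. For every $\epsilon$, there is such a channel $\mathcal W$ with $(0,1-\epsilon)\in\mathcal R(\mathcal W)$ and

$$
\max_{n\le d(\mathcal W)}\ \frac1n I_{d(\mathcal W)}(\mathcal W^{\otimes n})\le\epsilon .
$$

*Proof.* The left-hand side can be computed to any precision by searching a finite net of states. Apply Theorem 3 with $\epsilon/2$. By Lemma 2, the left-hand side is at most $\epsilon/2$ for non-halting machines. If it exceeded $\epsilon$ for every halting machine, we could decide the halting problem. ∎

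### B. Time Division

Our main result is the following.

**Theorem 5.** There is an algorithm that, given $\mathsf T$ and $\epsilon$, outputs a finite-dimensional wiretap channel $\mathcal N$ with a rational Choi matrix such that

$$
C_{\rm S}(\mathcal N)=1,\qquad C_{\text{S-EA}}(\mathcal N)=2 .
$$

Furthermore:

1. If $\mathsf T$ halts, then $(1-\epsilon,1-\epsilon)\in\mathcal R(\mathcal N)\subseteq\mathcal C(\mathcal N)$.
2. If $\mathsf T$ does not halt, then $\mathcal C(\mathcal N)=\{(R,R'):2R+R'\le2\}$.

Thus time division is optimal if and only if $\mathsf T$ does not halt.

The proof is given in Section VI.

*Remark 1.* As $\epsilon\to0$, the gap is the largest that (1) permits. In case 2 the region is the left-hand set in (1). In case 1 it contains the right-hand set scaled by $1-\epsilon$. At guaranteed rate $1-\epsilon$, the best excess rate is $2\epsilon$ in one case and at least $1-\epsilon$ in the other.

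### C. Dimension of the Reference System

Let $\mathcal N_6$ take a bit $S$, which it measures, and a qutrit $Q$. Let $J\in\{0,1\}$ denote the outcome of measuring $Q$ with

$$
\Pi_0=|0\rangle\langle0|,\qquad \Pi_1=|1\rangle\langle1|+|2\rangle\langle2| .
$$

The channel selects one of three modes uniformly at random and announces it to both receivers. The qutrit is measured only in modes 2 and 3.

| Mode | Bob | Eve |
|---|---|---|
| 1 | $S,Q$ | $S$ |
| 2 | $S\oplus J$ | $S,J$ |
| 3 | nothing | $J$ |

**Theorem 6.** The capacity region of $\mathcal N_6$ is $\{(R,R'):2R+R'\le\frac23\log3\}$. There are absolute constants $c_1,c_2>0$ such that, for all $d\ge2$,

$$
\frac{c_1}{\log^2d}\le\frac23\log3-I_d(\mathcal N_6)\le\frac{c_2}{\log^2d}.
$$

The proof is given in Section VII. Thus (2) approaches the assisted capacity of this channel but never attains it. To come within $\epsilon$, the reference needs $\Theta(\epsilon^{-1/2})$ qubits.

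## V. Proof of Theorem 3

We use three known results.

- **Recovery** [17]. For every state $\rho_{UGZ}$, there is a channel $\mathcal P_{G\to UG}$ with $\|\rho_{UGZ}-\mathcal P(\rho_{GZ})\|_1\le2\sqrt{I(U;Z|G)}$.
- **Continuity** [18]. If $Y$ is a bit and $\frac12\|\rho_{YG}-\sigma_{YG}\|_1\le x\le1$, then $|H(Y|G)_\rho-H(Y|G)_\sigma|\le f(x)$, where $f(x)=2x+(1+x)h_2\big(\frac x{1+x}\big)$.
- **Convex split** [19]. Suppose that $\rho_{GV}\le\kappa\,\rho_G\otimes\nu_V$. Let $L$ consist of $V$, placed at a uniformly random position among $N-1$ independent copies of $\nu$. Then $I(G;L)\le\log(1+\kappa/N)$.

### A. Projection Games

A projection game has finite question sets $\mathcal S,\mathcal T$, finite answer sets $\mathcal A,\mathcal B$, a rational distribution $\mu(s,t)$, and maps $\pi_{st}:\mathcal A\to\mathcal B$. Two players receive $s$ and $t$ and answer $a$ and $b$. They win if $b=\pi_{st}(a)$. The *value* is the supremum of the winning probability over finite-dimensional entangled strategies.

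We discard questions of probability zero, and write $\mathbb E_s$ and $\mathbb E_{t|s}$ for averages under $\mu$. The game is *$\tau$-smooth* if

$$
\Pr_{t|s}[\pi_{st}(a)=\pi_{st}(a')]\le\tau\qquad\text{for all $s$ and all $a\ne a'$.}
$$

**Lemma 7.** Given $\mathsf T$ and rational $\tau,\omega>0$, one can compute a $\tau$-smooth projection game that has a perfect finite-dimensional strategy if $\mathsf T$ halts, and value at most $\omega$ otherwise.

This is a version of the hardness of quantum smooth label cover, due to Culf et al. [16]. Appendix A derives the form we need from [13], [14].

The next lemma describes the effect of a small value. Up to a small error, the second player's observables are concentrated on very few question–answer pairs.

**Lemma 8.** Let $0<\eta<1$, and consider an $\eta^4$-smooth projection game of value at most $\omega$. Let $\Lambda_{t,b}\ge0$ be matrices with $\sum_b\Lambda_{t,b}\le\mathbb 1$ for every $t$. Let $O_{s,a}$ be Hermitian matrices with

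$$
O_{s,a}^2\le W_{s,a}:=\mathbb E_{t|s}\,\Lambda_{t,\pi_{st}(a)} .
$$

Then there are Hermitian matrices $\tilde O_{s,a}$ such that

$$
\|\tilde O_{s,a}\|\le1,\qquad\|O_{s,a}-\tilde O_{s,a}\|\le5\eta,\qquad\mathbb E_s\sum_a\tilde O_{s,a}^2\le\frac{\omega}{2\eta^6}\,\mathbb 1 .
$$

The proof is given in Appendix B.

### B. Channel Construction

Choose $\eta\le\min(\epsilon,1/8)$ such that $1/\eta$ is an integer and $f(8\eta)\le\epsilon/2$. Take the game of Lemma 7 with $\tau=\eta^4$ and $\omega=\eta^{11}/4$, and set

$$
p=\frac{\eta^4}2,\qquad N=\frac{8|\mathcal A|}{\eta^5}.
$$

The input is $V=(s,a,\xi)\in\mathcal S\times\mathcal A\times\{\pm1\}$. Its first component is denoted by $S$. We define two random observations of the input.

*Masked sign.* Draw $t\sim\mu(\cdot|s)$ and a uniformly random function $g:\mathcal B\to\{\pm1\}$. Put $\Theta=(t,g)$ and $Y=\xi\,g(\pi_{st}(a))$.

*List.* Draw $N-1$ independent decoys from $\nu(s,a,\xi)=\mu(s)/(2|\mathcal A|)$. Insert $V$ at a uniformly random position, and call the result $L$.

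The channel $\mathcal W_0$ selects one of the following modes and announces it to both receivers.

| Probability | Bob | Eve |
|---|---|---|
| $p$ | $\Theta,Y$ | $\Theta$ |
| $(1-p)/2$ | nothing | $S$ |
| $(1-p)/2$ | nothing | $L$ |

Let $Z$ consist of a fair coin together with $S$ or $L$, according to the coin. For every input state,

$$
I(U;B|G)-I(U;E|G)=p\,I(U;Y|G\Theta)-(1-p)\,I(U;Z|G). \tag{6}
$$

Since $Y$ is a classical bit, $\Gamma(\mathcal W_0)\le p$.

### C. Halting Case

Take a perfect strategy. Draw $s\sim\mu$, let $a$ be the first player's answer, and draw $\xi$ uniformly. Let $G$ consist of the second player's system and a copy of $\xi$.

Given $\Theta$, the bit $Y$ is uniform, and the second player's measurement recovers it from $G$. Hence $I(G;Y|\Theta)=1$.

Let $\rho_{s,a}$ be the second player's unnormalized state when the first player answers $a$ to $s$. The sum $\rho=\sum_a\rho_{s,a}$ does not depend on $s$, so $I(G;S)=0$. Moreover, $\rho_G=\rho\otimes\mathbb 1/2$, and the block of $\rho_{GV}$ at $v=(s,a,\xi)$ is

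$$
\mu(s)\,\rho_{s,a}\otimes\tfrac12|\xi\rangle\langle\xi|\ \le\ \mu(s)\rho_G=2|\mathcal A|\,\nu(v)\rho_G .
$$

The convex split bound gives $I(G;L)\le\log(1+\eta^5/4)\le\eta p$. Therefore

$$
I(G;B)-I(G;E)\ge(1-\eta)p. \tag{7}
$$

### D. Non-Halting Case

Let $\Delta=(\Delta_v)$ be a family of Hermitian matrices indexed by the inputs. For a random observation $K$ of the input, define

$$
\Delta_k=\sum_v\Pr(K=k|v)\,\Delta_v,\qquad\|\Delta\|_K=\sum_k\|\Delta_k\|_1 .
$$

**Lemma 9.** If the game has value at most $\omega=\eta^{11}/4$, then every such family satisfies

$$
\|\Delta\|_{\Theta Y}\le\|\Delta\|_S+\eta^{-1}\|\Delta\|_L+6\eta\|\Delta\|_V .
$$

*Proof.* For each $\theta=(t,g)$,

$$
\|\Delta_{\theta,+}\|_1+\|\Delta_{\theta,-}\|_1\le\|\Delta_{\theta,+}+\Delta_{\theta,-}\|_1+\|\Delta_{\theta,+}-\Delta_{\theta,-}\|_1 .
$$

The first terms on the right sum to at most $\|\Delta\|_S$, since $\Theta$ is generated from $S$. For the second, choose a Hermitian contraction $\Sigma_{t,g}$ that attains the trace norm. Then

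$$
\|\Delta\|_{\Theta Y}\le\|\Delta\|_S+\sum_{v=(s,a,\xi)}\operatorname{Tr}[\Delta_v\,\xi O_{s,a}], \tag{8}
$$

where

$$
O_{s,a}=\mathbb E_{t|s}\hat\Sigma_{t,\pi_{st}(a)},\qquad\hat\Sigma_{t,b}=\mathbb E_g[g(b)\Sigma_{t,g}] .
$$

Expanding $\mathbb E_g\big(\Sigma_{t,g}-\sum_bg(b)\hat\Sigma_{t,b}\big)^2\ge0$ gives $\sum_b\hat\Sigma_{t,b}^2\le\mathbb 1$. The square is operator convex, so Lemma 8 applies with $\Lambda_{t,b}=\hat\Sigma_{t,b}^2$. Let $\tilde O_{s,a}$ be the resulting matrices.

We now build an observable for Eve. For a list $\ell=((s_i,a_i,\xi_i))_{i=1}^N$, put

$$
F(\ell)=\sum_{i=1}^N\xi_i\tilde O_{s_i,a_i}.
$$

The signs of the decoys are independent and uniform. Hence, given the input $v=(s,a,\xi)$,

$$
\mathbb E[F(L)|v]=\xi\tilde O_{s,a},\qquad
\mathbb E[F(L)^2|v]\le\Big(1+\frac N{|\mathcal A|}\cdot\frac\omega{2\eta^6}\Big)\mathbb 1=2\cdot\mathbb 1 .
$$

Obtain $F'(\ell)$ by clipping the eigenvalues of $F(\ell)$ to $[-1/\eta,1/\eta]$. This truncation device is borrowed from proofs of noncommutative Khintchine inequalities [22]. Since $[|x|-1/\eta]_+\le\eta x^2/4$,

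$$
-\tfrac\eta4F^2\le F-F'\le\tfrac\eta4F^2 .
$$

Taking expectations, we find

$$
\big\|\xi O_{s,a}-\mathbb E[F'(L)|v]\big\|\le5\eta+\tfrac\eta2\le6\eta .
$$

The sum in (8) is therefore at most

$$
\sum_\ell\operatorname{Tr}[\Delta_\ell F'(\ell)]+6\eta\|\Delta\|_V\le\eta^{-1}\|\Delta\|_L+6\eta\|\Delta\|_V .\qquad∎
$$

We turn to bounding (6). The channel measures its input, so we may take $\rho_{UGV}=\sum_v\rho_v\otimes|v\rangle\langle v|$.

If $I(U;Z|G)>\eta^4$, then (6) is at most $p-(1-p)\eta^4\le0$.

Otherwise, let $\mathcal P_{G\to UG}$ be the recovery channel for $\rho_{UGZ}$. Put $\sigma_{UGV}=\mathcal P(\rho_{GV})$ and $\Delta_v=\rho_v-\sigma_v$. Since $\mathcal P$ commutes with observing $V$,

$$
\tfrac12\big(\|\Delta\|_S+\|\Delta\|_L\big)=\|\Delta\|_Z\le2\eta^2,\qquad\|\Delta\|_V\le2 .
$$

Lemma 9 gives $\|\rho_{UG\Theta Y}-\sigma_{UG\Theta Y}\|_1\le4\eta+12\eta=16\eta$. By data processing under $\mathcal P$, followed by continuity,

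$$
H(Y|G\Theta)_\rho\le H(Y|UG\Theta)_\sigma\le H(Y|UG\Theta)_\rho+f(8\eta).
$$

Thus $I(U;Y|G\Theta)\le\epsilon/2$. Combining the two cases,

$$
\Gamma(\mathcal W_0)\le p\,\epsilon/2. \tag{9}
$$

### E. Completion of the Proof

Let $\mathcal W_{\mathsf T}=\mathcal W_0^{\otimes(1/p)}$, where $1/p$ is an integer. Lemma 2 gives $\Gamma(\mathcal W_{\mathsf T})\le1$. If $\mathsf T$ halts, a tensor power of the state in (7) achieves at least $1-\epsilon$. If it does not, (9) and Lemma 2 give $\Gamma(\mathcal W_{\mathsf T})\le\epsilon/2$.

It remains to ensure that $C_{\rm S}\le\epsilon$ in both cases. Compute a rational estimate of $C_{\rm S}(\mathcal W_{\mathsf T})$ with error at most $\epsilon/4$. Say that $\mathsf T$ *passes* if the estimate is at most $3\epsilon/4$. Passing implies $C_{\rm S}\le\epsilon$. Every non-halting machine passes, because $C_{\rm S}\le\Gamma$.

If $\mathsf T$ passes, output $\mathcal W_{\mathsf T}$. If it fails, then it halts. In that case, enumerate the halting machines until one passes, and output the channel of that machine. The search terminates, since otherwise passing would be equivalent to non-halting, and the halting problem would be decidable. ∎

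## VI. Proof of Theorem 5

### A. Channel Construction

Let $\mathcal W$ be the channel of Theorem 3 with parameter $\epsilon/2$, and let $\mathcal V$ be its input alphabet. The input space of $\mathcal N$ is

$$
\mathbb C^2\oplus(\mathbb C^2\otimes\mathbb C^{\mathcal V}).
$$

The channel measures which summand is occupied and tells both receivers. In the first summand, it delivers the qubit to Bob without noise.

In the second summand, it reads a classical bit and a symbol $v\in\mathcal V$. The symbol is sent through $\mathcal W$. The bit is erased with probability $\epsilon$, and is otherwise delivered to Bob alone. Both receivers learn whether it was erased.

### B. Achievability

In the first summand, basis states achieve $(1,0)$ and superdense coding achieves $(0,2)$. Both have zero leakage, since Eve never receives the transmitted qubit. By time division, $\mathcal C(\mathcal N)$ contains $\{2R+R'\le2\}$.

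If $\mathsf T$ halts, use the second summand. Let the bit $X$ be uniform, and independently prepare $G_2V$ in the state provided by Theorem 3. Then

$$
I(X;B)=1-\epsilon,\qquad I(X;EG_2)=0,\qquad I(G_2;B|X)-I(G_2;E|X)\ge1-\tfrac\epsilon2 .
$$

This proves part 1.

### C. Converse

Fix a code. Let $K$ record the summands and the erasures. Let $Q$ collect the qubits and unerased bits delivered to Bob, and let $B',E'$ collect the outputs of $\mathcal W$. Thus $B^n=KQB'$ and $E^n=KE'$, where $K,B',E'$ are classical.

Let $n\lambda$ be the expected number of uses of the second summand. On average, $Q$ contains $n(1-\lambda)$ qubits and $n\lambda(1-\epsilon)$ classical bits.

For any systems $U,G$, the chain rule gives

$$
I(U;B^n|G)-I(U;E^n|G)=I(U;Q|KB'G)+\big[I(U;B'|KG)-I(U;E'|KG)\big]. \tag{10}
$$

Applying Lemma 2 for each value of $K$ bounds the bracket by $n\lambda\Gamma(\mathcal W)$. When $U$ is classical and $G$ is trivial, the additivity of the classical formula bounds it by $n\lambda C_{\rm S}(\mathcal W)\le n\lambda\epsilon/2$.

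Put $h=H(Q|KB'M)$. It is nonnegative, because the conditioning is classical. By (3) and (10),

$$
nR\le n(1-\lambda\epsilon)-h+n\lambda\epsilon/2+o(n)=n(1-\lambda\epsilon/2)-h+o(n). \tag{11}
$$

Hence $C_{\rm S}(\mathcal N)=1$.

A qubit contributes at most 2 to a conditional mutual information, and a classical bit at most 1. By (5), (10) and $\Gamma(\mathcal W)\le1$,

$$
n(R+R')\le2n(1-\lambda)+n\lambda(1-\epsilon)+n\lambda+o(n)\le2n+o(n).
$$

Hence $C_{\text{S-EA}}(\mathcal N)=2$.

Finally, suppose that $\mathsf T$ does not halt, so that $\Gamma(\mathcal W)\le\epsilon/2$. Since $KB'M$ is classical,

$$
I(M';Q|KB'MG)\le I(M'G;Q|KB'M)\le2h .
$$

By (4) and (10), $nR'\le2h+n\lambda\epsilon/2+o(n)$. Adding twice (11) gives

$$
n(2R+R')\le2n-n\lambda\epsilon/2+o(n)\le2n+o(n).
$$

This proves part 2. ∎

## VII. Proof of Theorem 6

The example is an entropic version of entanglement embezzlement [23]. Embezzlement was used to force large dimension in games in [24], [25]. In particular, the splitting of a qutrit into subspaces of dimensions 1 and 2 follows Coladangelo [25].

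For a state on $GSQ$, define the deficit

$$
\delta=2\log3-3[I(G;B)-I(G;E)] .
$$

Let $p_s$ be the distribution of $S$, and put $\delta_s=2\log3-I(G;Q|S=s)\ge0$. The definition of the channel gives

$$
\delta=\sum_sp_s\delta_s+I(G;S|S\oplus J)+I(G;J). \tag{12}
$$

### A. Lower Bound on the Deficit

Let $\dim G\le d$. We may assume that $\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0\le1/10$. All implied constants below are absolute.

For each $s$, purify the conditional state on $GQ$ by a system $F$ of dimension at most $3d$. Purity gives

$$
\delta_s=[\log3-H(Q)_s]+D\big(\rho^s_{FQ}\,\big\|\,\rho^s_F\otimes\mathbb 1/3\big). \tag{13}
$$

After projection by $\Pi_j$, the state on $GFQ$ is still pure. Denote its normalized marginals by $\rho^{s,j}$, and put $h_{s,j}=H(\rho_G^{s,j})=H(\rho_{FQ}^{s,j})$.

We first show that both values of $S$ have substantial probability. The state $\sum_j\Pi_j\rho^s_{FQ}\Pi_j$ has entropy

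$$
H(J)_s+\sum_j\Pr(j|s)h_{s,j}\le H(F)_s+\log3 .
$$

Also $H(J)_s\ge H(Q)_s-1$, since both projectors have rank at most 2. With (13), these inequalities yield

$$
I(G;J|S=s)=H(FQ)_s-\sum_j\Pr(j|s)h_{s,j}\ge\log\tfrac32-\delta_s .
$$

On the other hand, $I(G;J|S)\le I(G;J)+H(S)$. By (12), $H(S)\ge\log\frac32-\delta>h_2(1/10)$. Therefore $p_0,p_1\ge1/10$.

It follows that $\delta_s\le10\delta$. By (13) and Pinsker's inequality, $\rho^s_{FQ}$ is within $O(\sqrt\delta)$ of $\rho_F^s\otimes\mathbb 1/3$ in trace norm. Hence $\Pr(j|s)\ge1/4$, and

$$
\big\|\rho^{s,j}_{FQ}-\rho_F^s\otimes2^{-j}\Pi_j\big\|_1=O(\sqrt\delta). \tag{14}
$$

All four pairs $(s,j)$ now have probability at least $1/40$. Since $I(G;S|S\oplus J)\le\delta$, Pinsker's inequality also gives

$$
\|\rho_G^{0,0}-\rho_G^{1,1}\|_1+\|\rho_G^{0,1}-\rho_G^{1,0}\|_1=O(\sqrt\delta). \tag{15}
$$

Consider the quantity $(h_{0,1}-h_{0,0})+(h_{1,1}-h_{1,0})$. By (14), $h_{s,j}$ is close to $H(F)_s+j$, so this quantity is close to 2. By (15), it is close to 0. All six comparisons involve dimension at most $9d$, so the Fannes–Audenaert inequality gives

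$$
2\le O(\sqrt\delta)\log(9d)+6h_2\big(O(\sqrt\delta)\big).
$$

For small $\delta_0$, the last term is at most 1. Hence $\delta=\Omega(1/\log^2d)$.

### B. Upper Bound on the Deficit

Fix $r\ge2$. Let $w(m)=\frac2r\sin^2(\pi m/r)$ for $0\le m\le r$. This is a probability distribution supported on $\{1,\dots,r-1\}$.

Let $G$ be the direct sum of blocks $\mathbb C^{2^k}$ indexed by $(z,k)\in\{0,1\}\times\{1,\dots,r\}$. Its dimension is less than $2^{r+2}$.

Take $S$ uniform, and let $Q$ be maximally entangled with a qutrit $Q'$. Independently, draw $m\sim w$ and prepare the maximally mixed state on the $m$-th summand of $\bigoplus_{m=1}^{r-1}\mathbb C^{2^m}$. Given $S=s$, embed $Q'$ and this register in $G$ by an isometry that maps

$$
\operatorname{ran}\Pi_j\otimes\mathbb C^{2^m}\quad\text{onto the block }(s\oplus j,\ m+j).
$$

Then $\delta_0=\delta_1=0$ in (12), where the subscripts refer to the values of $S$.

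Given $S,J,m$, the system $G$ is maximally mixed on the block $(S\oplus J,m+J)$. The bit $S\oplus J$ is independent of $(J,m)$. Hence the last two terms of (12) both equal $I(m+J;J)$, where $J$ is independent of $m$ and $\Pr(J=1)=2/3$. Bounding relative entropy by the $\chi^2$-divergence,

$$
\frac{I(m+J;J)}{\log e}\le\sum_{k=1}^r\frac{\frac29\,(w(k)-w(k-1))^2}{\frac13w(k)+\frac23w(k-1)}
\le\frac43\sum_{k=1}^r\Big(\sqrt{w(k)}-\sqrt{w(k-1)}\Big)^2\le\frac{8\pi^2}{3r^2}.
$$

For $d\ge16$, the choice $r=\lfloor\log d\rfloor-2$ gives $\delta=O(1/\log^2d)$. Smaller $d$ are covered by $I_d\ge0$.

### C. Capacity Region

By Theorem 1 and the preceding construction, $(0,\frac23\log3)\in\mathcal C(\mathcal N_6)$.

To achieve $(\frac13\log3,0)$, fix $S=0$ and encode in the Fourier basis of $Q$. Every basis state gives the same distribution of $J$, so Eve learns nothing. Bob sees a ternary erasure channel with erasure probability $2/3$. Time division yields the claimed triangle.

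For the converse, let $\bar Q$ collect the qutrits delivered in mode 1. Eve's output $E^n$ is classical, and $B^n$ can be produced from $\bar QE^n$. With $h=H(\bar Q|E^nM)$, (3) and (4) give

$$
nR\le I(M;\bar Q|E^n)+o(n)\le\tfrac n3\log3-h+o(n),
$$

$$
nR'\le I(M';\bar Q|E^nMG)+o(n)\le2h+o(n).
$$

Hence $2R+R'\le\frac23\log3$. ∎

## VIII. Summary and Discussion

### A. Single Letterization

A single-letter capacity formula is useful chiefly because it can be evaluated. Theorem 5 shows that no formula which can be evaluated to arbitrary precision describes the region for all wiretap channels, even if $C_{\rm S}$ and $C_{\text{S-EA}}$ are supplied.

The inner bound of [5] is not loose on our examples. Its convex hull is exact in the non-halting case of Theorem 5, and within a factor $1-\epsilon$ in the halting case. The obstruction is the size of its reference system.

### B. Remaining Questions

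Our constructions use non-degraded channels. We do not determine whether the trade-off is computable for degraded channels with known endpoints.

Corollary 4 and Theorem 6 concern the reference system in the rate formula. They do not give a lower bound on the entanglement consumed per channel use by arbitrary long codes.

## Appendix A: Proof of Lemma 7

The construction in [13, Sec. 12] computes from $\mathsf T$ a finite two-player game with rational question probabilities. If $\mathsf T$ does not halt, its value is at most $1/2$. If $\mathsf T$ halts, it has a perfect finite-dimensional strategy that is projective, consistent and commuting. *Consistent* means that the players obtain equal outcomes whenever both perform the same measurement of the strategy. *Commuting* means that the measurements for questions asked together commute as operators on one player's space.

**Projection.** We apply the usual oracularization. The first player receives both original questions $(x,y)$ and returns an accepted pair $(a,b)$. A rejected pair is interpreted as a fixed accepted pair. The second player receives $x$ or $y$, each with probability $1/2$ and labeled accordingly, and must return the corresponding component.

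If some question pair has no accepted answer, then $\mathsf T$ does not halt. We then start instead from the game of value $1/2$ in which one player must guess a uniform bit given to the other.

In the halting case, measuring the commuting pairs jointly gives a perfect strategy, which is again consistent.

For soundness, consider a strategy that wins with probability $1-\gamma$. We may take its state $\psi$ to be pure and its measurements to be projective. Denote the first player's projectors by $A^{xy}_{ab}$, their marginals on the first answer by $A_a^{xy}$, and the second player's projectors by $B^x_a$ and $C^y_b$. Draw $y'$ as a conditionally independent copy of $y$ given $x$. Consider the four families of vectors

$$
(A_a^{xy'}\otimes C_b^y)\psi,\qquad(\mathbb 1\otimes C_b^yB_a^x)\psi,\qquad(A_a^{xy}\otimes C_b^y)\psi,\qquad(A_{ab}^{xy}\otimes\mathbb 1)\psi,
$$

with the norm $(\mathbb E\sum_{a,b}\|\cdot\|^2)^{1/2}$. The squared distance between consecutive families is twice the disagreement probability in one of the two tests. It is therefore at most $4\gamma$.

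The last family vanishes on rejected pairs. The first describes a strategy for the original game, in which the first player draws $y'$ herself. That strategy loses with probability at most $(6\sqrt\gamma)^2$. Hence $\gamma\ge1/72$ in the non-halting case.

**Repetition.** By [14, Theorem 1], the $k$-fold parallel repetition of a projection game of value $v$ has value at most $(1-C(1-v)^c)^{k/2}$, where $c,C>0$ are universal. Choose $k$ so that the value in the non-halting case is at most $\omega$. In the halting case, the product strategy is perfect and consistent.

**Smoothing.** We use Khot's dummy questions [15]. Let $q=\lceil1/\tau\rceil$. The first player receives independent questions $s_1,\dots,s_q$ and answers $a_1,\dots,a_q$. The second receives a uniform index $j$, a question $t_j\sim\mu(\cdot|s_j)$, and all $s_i$ with $i\ne j$. He must return $\pi_{s_jt_j}(a_j)$ and all $a_i$ with $i\ne j$.

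Two answers that differ in coordinate $i$ have different projections unless $j=i$. The game is therefore $\tau$-smooth. Consistency gives a perfect strategy in the halting case. The value does not increase, since players of the previous game can generate $j$ and the dummy questions from shared randomness. ∎

## Appendix B: Proof of Lemma 8

Put $\beta=\eta^2$. We dominate $W_{s,a}$ in two ways, using first the value and then the smoothness.

**Few questions.** Consider the semidefinite program

$$
\min\{\lambda:\ \Omega_s\ge W_{s,a}\ \text{for all }s,a,\quad\mathbb E_s\Omega_s\le\lambda\mathbb 1\}.
$$

Its dual maximizes $\mathbb E_s\sum_a\operatorname{Tr}[\rho_{s,a}W_{s,a}]$ over matrices $\rho_{s,a}\ge0$ such that $\sum_a\rho_{s,a}$ is one density matrix $\rho$, independent of $s$. Both programs are strictly feasible, so their optima are equal and attained.

Every such decomposition of $\rho$ can be induced by measuring a purification. Let the second player complete $(\Lambda_{t,b})_b$ to a measurement. The resulting strategy wins with probability at least the dual objective, which is therefore at most $\omega$. We obtain matrices $\Omega_s$ with

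$$
W_{s,a}\le\Omega_s,\qquad\mathbb E_s\Omega_s\le\omega\mathbb 1. \tag{16}
$$

**Few answers.** We claim that for each $s$ there is a measurement $(\Upsilon_{s,a})_a$ with

$$
W_{s,a}\le\beta\mathbb 1+\frac1{2\beta}\Upsilon_{s,a}\qquad\text{for all }a. \tag{17}
$$

The argument uses the pretty good measurement, as in [20], [21]. Fix $s$ and matrices $\rho_a\ge0$ whose sum $\rho$ has trace 1. Put

$$
\Upsilon_a=\rho^{-1/2}\rho_a\rho^{-1/2},\qquad\rho_{t,b}=\sum_{a:\ \pi_{st}(a)=b}\rho_a .
$$

Inverses are taken on the support of $\rho$, and $(\Upsilon_a)$ is completed to a measurement on its kernel. Let

$$
u=\sum_a\operatorname{Tr}[\rho_aW_{s,a}]=\mathbb E_{t|s}\sum_b\operatorname{Tr}[\rho_{t,b}\Lambda_{t,b}] .
$$

By the Cauchy–Schwarz inequality,

$$
u^2\le\Big(\mathbb E_{t|s}\sum_b\operatorname{Tr}\big[(\rho^{-1/4}\rho_{t,b}\rho^{-1/4})^2\big]\Big)\Big(\mathbb E_{t|s}\sum_b\operatorname{Tr}\big[(\rho^{1/4}\Lambda_{t,b}\rho^{1/4})^2\big]\Big).
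$$

Each trace in the second factor is at most $\operatorname{Tr}[\rho\Lambda_{t,b}]$, so that factor is at most 1. The numbers $\operatorname{Tr}[\rho_a\Upsilon_{a'}]$ are nonnegative and sum to 1. By smoothness, the first factor is

$$
\sum_{a,a'}\Pr_{t|s}[\pi_{st}(a)=\pi_{st}(a')]\operatorname{Tr}[\rho_a\Upsilon_{a'}]\le\beta^2+\sum_a\operatorname{Tr}[\rho_a\Upsilon_a].
$$

Using $\sqrt x\le\beta/2+x/(2\beta)$, we get

$$
\sum_a\operatorname{Tr}\Big[\rho_a\Big(W_{s,a}-\beta\mathbb 1-\frac1{2\beta}\Upsilon_a\Big)\Big]\le0 .
$$

This expression is affine in the ensemble and in the measurement, and both range over compact convex sets. By the minimax theorem, one measurement satisfies the inequality for all ensembles. That is (17).

**Compression.** Let $P_s$ project onto the eigenvalues of $\Omega_s$ above $\beta$. Let $Q_{s,a}$ project onto the eigenvalues of $\Upsilon_{s,a}$ above $2\beta^2$. Define

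$$
\tilde O_{s,a}=P_sQ_{s,a}O_{s,a}Q_{s,a}P_s .
$$

This is a Hermitian contraction, since $O_{s,a}^2\le W_{s,a}\le\mathbb 1$.

Dropping the indices, (16) and (17) give $\|O(\mathbb 1-P)\|\le\eta$ and $\|O(\mathbb 1-Q)\|\le\sqrt2\,\eta$. For any projector $P$, we have $\|O-POP\|\le2\|O(\mathbb 1-P)\|$. Therefore

$$
\|O-\tilde O\|\le\|O-POP\|+\|O-QOQ\|\le(2+2\sqrt2)\eta\le5\eta .
$$

Finally,

$$
\tilde O_{s,a}^2\le P_sQ_{s,a}P_s,\qquad\sum_aQ_{s,a}\le\frac{\mathbb 1}{2\beta^2},\qquad P_s\le\frac{\Omega_s}\beta .
$$

Together with (16), these give $\mathbb E_s\sum_a\tilde O_{s,a}^2\le\frac{\omega}{2\beta^3}\mathbb 1$, as required. ∎
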